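# Global Convergence of a Newton-like Iteration for Structured Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration `NewtonSLRA` of Schost and Spaenlehauer looks for a matrix of rank $r$ in a space $E$ of $p\times q$ matrices. It is known to converge when started near a transverse solution. We ask what it does from an arbitrary starting matrix when $E$ is a linear space, as it is for Sylvester and Hankel matrices. If $p=q=r+1$, we prove that it converges to a singular matrix for every $E$ and every starting point, without transversality or damping. In every other format with $r\ge 11$, we construct a space $E$ and an open set of inputs whose iterates accumulate on a circle. Convergence is nevertheless global for almost every $E$, and for Hankel and Toeplitz matrices with $r=\min(p,q)-1$. In these cases it has a uniform linear rate, and the approximation error is within a constant factor of the optimum. A guarded variant converges globally for all linear structures.

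## 1 Introduction

### 1.1 Motivation and problem statement

Let $\mathcal M$ be the space of real $p\times q$ matrices with the Frobenius norm, and let $1\le r<q\le p$. Write $\mathcal D_r$ and $\mathcal D_{\le r}$ for the matrices of rank $r$ and of rank at most $r$. Given an affine subspace $E\subset\mathcal M$ and $x_0\in E$, Structured Low-Rank Approximation asks for a point of
$$\mathcal W=E\cap\mathcal D_{\le r}$$
close to $x_0$. Schost and Spaenlehauer [17] introduced the following iteration, called `NewtonSLRA`. Truncate a singular value decomposition (SVD) of $x_i$ to get a matrix $y_i$ of rank $r$. Then let $x_{i+1}$ be the point nearest to $x_i$ in the intersection of $E$ with the tangent space of $\mathcal D_r$ at $y_i$.

They prove that if $E$ meets $\mathcal D_r$ transversally at $\zeta$, then every sequence started close enough to $\zeta$ converges quadratically to a point of $E\cap\mathcal D_r$. This says nothing near tangential intersections or matrices of lower rank. Yet in their approximate GCD experiments, the iteration converges even when the noise is as large as the data. Newton's method usually has attracting cycles, so this behavior calls for an explanation.

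> **Problem 1 – Global convergence.** Let $E$ be a linear subspace of $\mathcal M$. Does `NewtonSLRA` converge to a point of $\mathcal W$ from every $x_0\in E$? If so, how fast, and how far from $x_0$ is the limit?

### 1.2 Main results

When $E$ is linear, each step is an orthogonal projection onto a linear subspace. Hence the steps are square-summable, there are no cycles, and every cluster point lies in $\mathcal W$ (Proposition 3.2). Square-summable steps can still carry the sequence along $\mathcal W$ forever. Whether they do depends on the format.

**Theorem A.**

1. *If $p=q=r+1$, then for every linear space $E$ and every $x_0\in E$, `NewtonSLRA` converges to a point of $\mathcal W$.*
2. *For every other triple $(p,q,r)$ with $r\ge11$, there are a linear space $E$ of dimension $5$ and a nonempty open set of starting points in $E$ for which the cluster points of the sequence form a circle.*

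In the first case we also prove that each $\zeta\in\mathcal W$ is stable, however singular it is: the limit satisfies $\|x_\infty-\zeta\|\le(1+o(1))\|x_0-\zeta\|$ as $x_0\to\zeta$. The sequence may have infinite length, with an error of order $i^{-1/2}$. Such slow convergence is exceptional.

**Theorem B.** *Let $E$ be the space of Hankel or Toeplitz matrices, with $r=q-1$. Alternatively, let $(p,q,r)$ be arbitrary and let $E$ be a linear space of any given dimension, outside a null subset of the Grassmannian. There are $C>0$ and $\theta\in(0,1)$, depending only on $E$ and $r$, such that from every $x_0\in E$, `NewtonSLRA` converges to some $x_\infty\in\mathcal W$ and*
$$\|x_i-x_\infty\|\le C\,\theta^i\operatorname{dist}(x_0,\mathcal D_{\le r})\qquad(i\ge0).$$

For $i=0$, this bounds the approximation error by $C$ times the optimal one, uniformly in the input and in its smallest singular values.

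Finally, one scalar test per iteration removes the obstruction in Theorem A.

**Theorem C.** *For every $(p,q,r)$, every linear space $E$ and every $x_0\in E$, the guarded iteration of Section 3 converges to a point of $\mathcal W$. If the limit is a transverse intersection of $E$ and $\mathcal D_r$, all but finitely many steps are those of `NewtonSLRA`, and the convergence is quadratic.*

In all three theorems the limit may have rank less than $r$, and it may be zero. The constants are not explicit. For Sylvester matrices we settle the unguarded iteration only for GCDs of degree one (Section 6.1).

### 1.3 Related works

The analyses of `NewtonSLRA` that we know of are local. Chen, He and Huang [2] show that its limit map is a second-order retraction under transversality. Zheng and Chen [19] regularize the step and obtain local quadratic convergence at clean intersections of rank exactly $r$. Xiao, Wang, Tang and Toh [18] prove local quadratic convergence of a related method under a nondegeneracy condition. These theorems do not cover the original iteration at tangential intersections, at points of lower rank, or from distant starting points. Newton's method for systems can be unstable at singular zeros [7].

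More is known about Cadzow's alternating projections [1]; see the survey [6]. Knirsch, Petz and Plonka [10] prove global convergence for Hankel matrices of rank one, and Noll [14] proves convergence theorems without transversality. Cadzow's method decreases the distance to $\mathcal D_{\le r}$ at each step. `NewtonSLRA` need not, and it can have infinite length, so the usual Łojasiewicz argument does not apply.

When $p=q=r+1$, the iteration is Polyak's step [16] for the nonconvex function $\sigma_{\min}|_E$. Our Lyapunov function is inspired by the Lipschitz stratifications of Mostowski and Parusiński, especially the bounds on logarithmic derivatives along stratified vector fields in [15]. Lai and Song [11], and then Chzhen and Schechtman [3], used these stratifications and projections onto nearby strata to prove convergence of subgradient sequences with step sizes of order $1/i$. Here the step sizes are dictated by the iteration. We control them with one gradient field whose logarithmic derivatives are prescribed up to a bounded error.

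### 1.4 Organization of the paper

Section 2 collects the tools, and Section 3 describes the two iterations. Section 4 proves Theorem A(1) and Theorem C. Section 5 gives a criterion for a uniform linear rate. Section 6 treats applications, completes the proof of Theorem B, and proves Theorem A(2).

## 2 Preliminaries

### 2.1 Notations and basic facts

Unless it is called linear, $E$ is an affine space with direction $E^0$. Orthogonal projections are denoted by $\Pi$ and singular values by $\sigma_1\ge\sigma_2\ge\cdots$. Tangent spaces are vector spaces.

For $x\in E$, choose an SVD; all our statements hold for every choice. Let $y$ be its truncation to $r$ terms, and let $\tilde U,\tilde V$ consist of the last $p-r$ left and the last $q-r$ right singular vectors. Put
$$N(x)=\{\tilde UZ\tilde V^\intercal: Z\in\mathbb R^{(p-r)\times(q-r)}\},\qquad \rho(x)=\|x-y\|=\operatorname{dist}(x,\mathcal D_{\le r}).$$
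Then $x-y\in N(x)$ and $y\perp N(x)$. If $x\notin\mathcal W$, then $y\in\mathcal D_r$ and $T_y\mathcal D_r=N(x)^\perp$. In particular the affine tangent space at $y$ passes through the origin.

The following is the usual transversality condition for the limiting normal cone of $\mathcal D_{\le r}$ (see [9]). At points of rank $r$ it agrees with that of [17].

**Definition 2.1.** $E$ is *transverse* at $\zeta\in\mathcal W$ if the only matrix $\nu\perp E^0$ with $\nu^\intercal\zeta=0$, $\zeta\nu^\intercal=0$ and $\operatorname{rank}\nu\le q-r$ is zero.

**Lemma 2.2.** *(a) If $E$ is transverse at $\zeta$, there is $K\ge1$ such that, for all $x\in E$ near $\zeta$,*
$$\|\nu\|\le K\|\Pi_{E^0}\nu\|\qquad\text{for all }\nu\in N(x).\tag{1}$$

*(b) Let $E$ be linear and transverse at every nonzero point of $\mathcal W$. There are $K\ge1$ and $\varepsilon_*>0$ such that (1) holds whenever $x\ne0$ and $\rho(x)\le\varepsilon_*\|x\|$. Moreover $\operatorname{dist}(x,\mathcal W)=O(\sigma_{r+1}(x))$ on $E$.*

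*Proof.* If (a) fails, there are $x_n\to\zeta$ and unit vectors $\nu_n\in N(x_n)$ with $\Pi_{E^0}\nu_n\to0$. The truncations $y_n$ tend to $\zeta$, and $\nu_n^\intercal y_n=0$, $y_n\nu_n^\intercal=0$, $\operatorname{rank}\nu_n\le q-r$. A cluster point of $(\nu_n)$ contradicts transversality. The first claim of (b) follows by homogeneity and compactness.

For the last claim we use the standard argument by alternating projections. If (1) holds at $x$, then $x'=\Pi_Ey$ satisfies $\rho(x)/K\le\|x-x'\|\le\rho(x)$. Therefore
$$\rho(x')^2\le\|x'-y\|^2\le(1-K^{-2})\rho(x)^2.$$
If $\rho(x)/\|x\|$ is below a small constant, we can repeat this indefinitely while keeping the norm above $\|x\|/2$. The limit is a point of $\mathcal W$ within $O(\rho(x))$ of $x$. Otherwise $0$ is such a point. Finally, $\rho\le\sqrt q\,\sigma_{r+1}$. ∎

### 2.2 Subanalytic functions

*Definable* means globally subanalytic; semialgebraic sets and functions are definable. We use analytic cell decomposition and the inequality $\dim(\overline S\setminus S)<\dim S$ [5]. We also need the preparation theorem of Parusiński [15] and Lion–Rolin [12], in the form given in [4, Theorem 2.4].

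**Theorem 2.3.** *Consider finitely many definable functions on $\mathbb R^n\times\mathbb R$ and finitely many definable subsets. There is a finite partition compatible with these subsets, each of whose pieces $A$ is either the graph of a definable function $\vartheta$ over a base $B\subset\mathbb R^n$, or the band between two definable, possibly infinite, functions on $B$. For a band, there is a definable $\vartheta:B\to\mathbb R$, with graph disjoint from $A$, such that each given function has the form*
$$h=m_0\,U(m_1,\dots,m_k),\qquad m_l(x,t)=a_l(x)\,|t-\vartheta(x)|^{e_l}$$
*on $A$. Here the $a_l$ are definable, the $e_l$ are rational, $(m_1,\dots,m_k)$ is bounded, and $U$ is analytic and nonvanishing near the closure of its image.*

After subdividing, the bases are analytic manifolds on which all these functions of $x$ are analytic.

**Lemma 2.4.** *Given finitely many definable functions $h$ on $\mathbb R^j$, $j\ge1$, there is a nonempty closed definable set $Z_0$ of dimension less than $j$, outside which each $h$ is analytic and satisfies $\|\nabla h(u)\|\operatorname{dist}(u,Z_0)\le C|h(u)|$.*

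*Proof.* On an open piece of Theorem 2.3, differentiation gives $|t-\vartheta(x)|\,|\partial_th|\le C|h|$. Put in $Z_0$ the closures of the other pieces and of the graphs of the functions $\vartheta$. Repeat with each variable in the role of $t$. ∎

## 3 Algorithm `NewtonSLRA` and a guarded variant

Let $x\in E\setminus\mathcal W$. The *Newton step* uses $N'=N(x)$, and the *hyperplane step* uses $N'=\mathbb R(x-y)$. Either step is defined when $E\cap N'^\perp\neq\emptyset$, and is given by
$$x^+=\Pi_{E\cap N'^\perp}(x),\qquad s=x-x^+.$$
For $x\in\mathcal W$ we set $x^+=x$. `NewtonSLRA` always takes the Newton step.

**Lemma 3.1.** *There is $\nu\in N'$ with $s=\Pi_{E^0}\nu$. Moreover*
$$\|s\|^2=\langle\nu,x-y\rangle,\qquad\|s\|\ge\rho(x).\tag{2}$$

*Proof.* The vector $s$ lies in the orthogonal complement of $E^0\cap N'^\perp$ in $E^0$, which is $\Pi_{E^0}N'$. Both $x^+$ and $y$ are orthogonal to $N'$, so $\|s\|^2=\langle\nu,s\rangle=\langle\nu,x-y\rangle$. Finally, $\operatorname{dist}(x,N'^\perp)=\rho(x)$. ∎

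Take $\nu$ of minimal norm, and define the *obliquity* of the step by
$$\kappa=\frac{\|\nu\|\,\rho(x)}{\|s\|^2}\ge1.$$
By (2), $1/\kappa$ is the cosine of the angle between $\nu$ and $x-y$. It is bounded in two situations.

- A hyperplane step has $\kappa=1$. When $p=q=r+1$, the two steps coincide.
- If (1) holds, then $E^0+N(x)^\perp=\mathcal M$, so the Newton step is defined. By (2), it satisfies $\|s\|\le K\rho(x)$ and $\kappa\le K$.

For $K\ge1$, call a step *$K$-moderate* if $x\in\mathcal W$ or
$$\kappa\le K\sqrt{\log(e+1/\rho(x))}.$$

> **Algorithm 1** (one guarded iteration, with a fixed parameter $K\ge1$).
> 1. Compute an SVD of $x$. If $\rho(x)=0$, return $x$.
> 2. If the Newton step is defined and $K$-moderate, return its result.
> 3. Otherwise return the result of the hyperplane step.

**Proposition 3.2.** *Let $E$ be linear. Both iterations are defined everywhere, $\|x_i\|$ is nonincreasing, and*
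$$\sum_i\rho(x_i)^2\le\sum_i\|x_{i+1}-x_i\|^2\le\|x_0\|^2.$$
*In particular cluster points exist, and all of them lie in $\mathcal W$.*

*Proof.* The set $E\cap N'^\perp$ is a linear subspace, so $\langle s,x\rangle=\|s\|^2$ and $\|x^+\|^2=\|x\|^2-\|s\|^2$. Sum these identities and use (2). ∎

## 4 Convergence

The main result of this section is a stability theorem, valid for affine spaces as well.

**Theorem 4.1.** *Let $\zeta\in\mathcal W$. Consider either the guarded iteration, or `NewtonSLRA` under the assumption that $p=q=r+1$ or that $E$ is transverse at $\zeta$. Let $0<\varepsilon\le1$. For every $x_0\in E$ close enough to $\zeta$, the sequence is defined, converges to a point of $\mathcal W$, and satisfies $\|x_i-\zeta\|\le(1+\varepsilon)\|x_0-\zeta\|$ for all $i$.*

**Corollary 4.2.** *Let $E$ be linear. The guarded iteration converges to a point of $\mathcal W$ from every starting point. So does `NewtonSLRA` if $p=q=r+1$, or if $E$ is transverse at every nonzero point of $\mathcal W$.*

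The proof constructs a function $\psi$ whose gradient is tangent to $E$ and to $\mathcal D_r$, with a prescribed logarithmic behavior nearby. Along a step, $\psi$ loses about $\|s\|^2\log(1/\rho)$ to first order and regains about $\frac12\|s\|^2\log(1/\|s\|)$ to second order. Since $\|s\|\ge\rho$, the loss dominates.

### 4.1 Logarithmic derivatives

For a vector or scalar $u$, and for $t\ge0$, set
$$L(u)=u\log\frac1{\|u\|},\qquad\Lambda(t)=\frac{t^2}2\log\frac1t+\frac{t^2}4,$$
both extended by $0$ at the origin. The function $\Lambda(\|u\|)$ is $C^1$, with gradient $L(u)$.

**Definition 4.3.** A *test* on $\mathbb R^n$ is a pair $(S,h)$, where $S$ is a definable $C^1$ submanifold and $h:S\to\mathbb R$ is definable and $C^1$. For a finite set $\mathcal H$ of tests, $\Gamma_{\mathcal H}(x,C)$ is the set of vectors $v$ such that
$$v\in T_xS\quad\text{and}\quad|Dh(x)v-L(h(x))|\le C|h(x)|\tag{3}$$
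for every $(S,h)\in\mathcal H$ with $x\in S$.

This set is closed and convex. Where $h\ne0$, the inequality says that the derivative of $\log|h|$ along $v$ is $-\log|h|+O(1)$. This property is preserved by products and powers.

**Lemma 4.4.** *For every finite set $\mathcal G$ of tests on $\mathbb R^{n+m}$, there is a finite set $\mathcal H$ of tests on $\mathbb R^n$ with the following property. For each $C$ there is $C'$ such that, for all $(x,t)\in\mathbb R^n\times\mathbb R^m$, every $v\in\Gamma_{\mathcal H}(x,C)$ extends to some $(v,w)\in\Gamma_{\mathcal G}((x,t),C')$.*

*Proof.* By induction we may take $m=1$. Apply Theorem 2.3 to the manifolds in $\mathcal G$ and to their functions, extended by zero. For each piece $A$ with base $B$, put $(B,0)$ in $\mathcal H$. For each $(S,h)\in\mathcal G$ with $A\subset S$, add the test $(B,h(\cdot,\vartheta(\cdot)))$ if $A$ is a graph, and all the tests $(B,a_l)$ if $A$ is a band.

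Let $(x,t)\in A$ and $v\in\Gamma_{\mathcal H}(x,C)$. Then $v\in T_xB$, and we set
$$w=D\vartheta(x)v+L(t-\vartheta(x)).$$
The vector $(v,w)$ is tangent to $A$, hence to every $S\supset A$. If $A$ is a graph, the required inequalities are among those assumed for $v$.

If $A$ is a band, then $t-\vartheta(x)$ satisfies (3) along $(v,w)$ with constant $0$. So each $m_l$ satisfies (3) with constant $C$. This includes the case $a_l(x)=0$, where $Da_l(x)v=0$. The bounded functions $m_1,\dots,m_k$ therefore have bounded derivatives along $(v,w)$. Thus $\log|U(m_1,\dots,m_k)|$ and its derivative are both bounded, and $h$ satisfies (3) with a uniform constant. ∎

**Lemma 4.5.** *Every finite set $\mathcal H$ of tests on $\mathbb R^n$ is contained in a finite set $\mathcal H^\sharp$ with the following property. For each $C$ there is $C'$ such that, for all $x,x'\in\mathbb R^n$ and $v\in\Gamma_{\mathcal H^\sharp}(x,C)$, some $v'\in\Gamma_{\mathcal H}(x',C')$ satisfies*
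$$\|v'-v-L(x'-x)\|\le C'\|x'-x\|.$$

*Proof.* Apply Lemma 4.4 to the tests $(\mathbb R^n\times S,\,h(x'))$ for $(S,h)\in\mathcal H$, and to the tests $(\mathbb R^{2n},\,x'_l-x_l)$. With $u=x'-x$, we obtain $v'_l-v_l=L(u_l)+O(|u_l|)$. The difference between $L(u_l)$ and the $l$-th coordinate of $L(u)$ has absolute value $|u_l|\log(\|u\|/|u_l|)\le\|u\|$. ∎

We say that $v'$ is obtained by *transporting* $v$ from $x$ to $x'$. From now on we write $\Gamma_{\mathcal H}(x)$. The omitted constant, like those in $O(\cdot)$, may grow finitely many times during a proof, but never depends on the variable points.

### 4.2 Construction of a Lyapunov function

**Proposition 4.6.** *Let $\zeta\in\mathbb R^n$ and let $\mathcal H$ be a finite set of tests. There is a $C^1$ function $\psi:\mathbb R^n\to\mathbb R$ such that $\nabla\psi(x)\in\Gamma_{\mathcal H}(x)$ for all $x$, and*
$$\psi(x)=\Lambda(\|x-\zeta\|)+O(\|x-\zeta\|^2).\tag{4}$$

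The proof occupies this subsection. Call a closed set $Y\ni\zeta$ *good* if, for every finite set $\mathcal H$ of tests, some $C^1$ function $\psi$ on $\mathbb R^n$ satisfies (4) and
$$\operatorname{dist}\big(\nabla\psi(x),\Gamma_{\mathcal H}(x)\big)=O(\operatorname{dist}(x,Y)).\tag{5}$$
We must show that $\mathbb R^n$ is good.

**Step 1: Reduction to adding one graph.** The set $\{\zeta\}$ is good. Indeed, $0\in\Gamma_{\mathcal H^\sharp}(\zeta,C)$ for $C$ large, and transporting this vector to $x$ proves (5) for $\psi=\Lambda(\|x-\zeta\|)$.

We prove by induction on $j$ that if $Y$ is good and $X$ is closed and definable of dimension at most $j$, then $Y\cup X$ is good. The case $X=\emptyset$ starts the induction.

Up to a set of smaller dimension, $X$ is a finite union of graphs
$$S=\{G(u):u\in\Omega\},\qquad G(u)=(u,g(u)),$$
each in suitably permuted coordinates. Here $\Omega\subset\mathbb R^j$ is open, and $g$ is definable and $C^2$ with bounded derivative. To see this, cut the $j$-dimensional cells of $X$ according to the largest Plücker coordinate of their tangent space, and decompose again with the corresponding variables first.

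It therefore suffices to show that $Y\cup\overline S$ is good. Fix $\mathcal H$. Let $P(z)$ be the orthogonal projector onto $T_zS$. Let $\mathcal H_1$ consist of $\mathcal H^\sharp$ and the tests $(S,P_{kl})$ given by the entries of $P$. In particular $\Gamma_{\mathcal H_1}(z)\subset T_zS$ for $z\in S$.

**Step 2: A tubular neighborhood.** Suppose first that $j\ge1$. Apply Lemma 2.4 to the following functions, extended by zero:

- the indicator of $\Omega$ and the partial derivatives of $g$;
- for each $(S',h)\in\mathcal H_1$, the indicator of $G^{-1}(S')$ and the function $h\circ G$.

The resulting set $Z_0$ contains $\partial\Omega$. The closed set
$$Z=(\overline S\setminus S)\cup G(Z_0\cap\Omega)$$
has dimension less than $j$, so $Y'=Y\cup Z$ is good. Put
$$\delta(x)=\operatorname{dist}(x,Y'),\qquad d(x)=\operatorname{dist}(x,S).$$

Lifting by $G$ the segment from $u\in\Omega$ to a nearest point of $Z_0$ shows that $\delta(G(u))=O(\operatorname{dist}(u,Z_0))$. Hence, if $z\in S\setminus Y'$ and $(S',h)\in\mathcal H_1$ with $z\in S'$, then $S\subset S'$ near $z$, and
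$$|Dh(z)e|=O\big(|h(z)|\,\|e\|/\delta(z)\big)\qquad(e\in T_zS).\tag{6}$$
Likewise, for $z=G(u)\notin Y'$, we have $D^2g=O(1/\delta(z))$ on a ball around $u$ whose radius is a fixed multiple of $\delta(z)$.

For a small constant $c>0$, consider the open set $\mathcal T=\{d<c\delta\}$. If $x\in\mathcal T$, the points of $\overline S$ nearest to $x$ lie in $S\setminus Y'$, over a ball of radius $3c\delta(x)$. On that ball, $u\mapsto\|x-G(u)\|^2$ is strongly convex by the bound on $D^2g$. So the nearest point $\pi(x)$ is unique, and $\pi$ is $C^1$ on $\mathcal T$.

If $j=0$, take $Y'=Y$ and the same definitions. Then $\pi$ is constant and (6) is trivial.

In both cases, choose $\psi$ satisfying (4) and (5) for the set $Y'$ and the tests $\mathcal H_1^\sharp$. On $\mathcal T$, define the $C^1$ function
$$\tilde\psi(x)=\psi(\pi(x))+\Lambda(d(x)).$$

**Step 3: Proof of $\operatorname{dist}(\nabla\tilde\psi(x),\Gamma_{\mathcal H}(x))=O(d(x))$.** Let $x\in\mathcal T$, $z=\pi(x)$ and $v=P(z)\nabla\psi(z)$. By (5), $\nabla\psi(z)$ is within $O(\delta(z))$ of a vector of $\Gamma_{\mathcal H_1}(z)\subset T_zS$. So $v$ differs from that vector by a tangent vector of norm $O(\delta(z))$. By (6),
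$$v\in\Gamma_{\mathcal H_1}(z),\qquad v=\nabla\psi(z)+O(\delta(z)).\tag{7}$$

Let $A$ be the Weingarten map $e\mapsto(DP(z)e)(x-z)$, a symmetric endomorphism of $T_zS$. By (6), $\|A\|\le1/2$ if $c$ is small. Differentiating $P(\pi(x))(x-\pi(x))=0$ gives $D\pi(x)=(I-A)^{-1}P(z)$.

The entries of $P$ are bounded and are among the tests in $\mathcal H_1$. So (7) gives $DP(z)v=O(1)$, and hence $Av=O(d(x))$. Consequently
$$\nabla\tilde\psi(x)=(I-A)^{-1}v+L(x-z)=v+L(x-z)+O(d(x)).\tag{8}$$
Transporting $v$ from $z$ to $x$ proves the claim.

**Step 4: Proof of $\tilde\psi-\psi=O(d\delta)$ on $\mathcal T$.** We may assume $d(x)>0$. Write $x=z+d(x)\mathbf n$, where $\mathbf n$ is a unit normal to $S$ at $z$. Let $x_t=z+t\mathbf n$ for $0\le t\le d(x)$.

By (5), $\nabla\psi(x_t)$ is within $O(\delta(x))$ of a vector of $\Gamma_{\mathcal H_1^\sharp}(x_t)$. Transported to $z$, that vector becomes tangent to $S$, hence orthogonal to $\mathbf n$. Therefore
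$$\langle\nabla\psi(x_t),\mathbf n\rangle=L(t)+O(\delta(x)).$$
Integration gives $\psi(x)-\psi(z)=\Lambda(d(x))+O(d(x)\delta(x))$, as claimed.

**Step 5: Gluing.** A Whitney partition of unity on $\mathbb R^n\setminus Y'$ gives a smooth function $\chi$ with values in $[0,1]$ and $\nabla\chi=O(1/\delta)$, equal to $1$ where $d\le c\delta/4$ and to $0$ where $d\ge c\delta/2$. Put $\psi'=\psi+\chi(\tilde\psi-\psi)$ on $\mathcal T$, and $\psi'=\psi$ elsewhere. By Step 4, $\psi'-\psi=O(\delta^2)$, so $\psi'$ satisfies (4). On $\mathcal T$,
$$\nabla\psi'=(1-\chi)\nabla\psi+\chi\nabla\tilde\psi+O(d).\tag{9}$$

The function $\psi'$ is $C^1$ off $Y'$. At points of $Y'$ it is differentiable with gradient $\nabla\psi$, and (7)–(9) show that its gradient is continuous there.

Off $Y'$, we have $\delta=O(d)$ wherever $\chi<1$. So (9), Step 3 and the convexity of $\Gamma_{\mathcal H}(x)$ put $\nabla\psi'(x)$ within $O(d)$ of $\Gamma_{\mathcal H}(x)$ on $\mathcal T$. Outside $\mathcal T$ the error is $O(\delta)$, and $\delta\le d/c$. In both cases the error is $O(\min(d,\delta))$, and $\min(d,\delta)$ is the distance to $Y\cup\overline S$. Thus $Y\cup\overline S$ is good, and Proposition 4.6 is proved. ∎

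### 4.3 Analysis of one iteration

**Proposition 4.7.** *Let $\zeta\in\mathcal W$ and $K\ge1$. There is a $C^1$ function $\psi$ on $\mathcal M$ satisfying (4), with the following properties for all $x\in E\setminus\mathcal W$ near $\zeta$. The hyperplane step from $x$ is defined, and every $K$-moderate step from $x$ satisfies*
$$\|s\|\le2\|x-\zeta\|,\qquad\psi(x^+)\le\psi(x)-\|s\|^2.$$

*Proof.* Let $\mathcal H_0=\{(\mathcal D_r,0)\}$ and $\mathcal H_1=\mathcal H_0^\sharp\cup\{(E,0)\}$. Take $\psi$ from Proposition 4.6 for the tests $\mathcal H_1^\sharp$. Write $\lambda=\log(1/\rho(x))$. Since $\rho(x)\le\|x-\zeta\|$, we have $\lambda\to\infty$ as $x\to\zeta$, and $\kappa=o(\lambda)$ uniformly over $K$-moderate steps.

Let $v\in\Gamma_{\mathcal H_1}(x)$. Transporting it to $y$ gives a vector $v-\lambda(x-y)+O(\rho(x))$ in $T_y\mathcal D_r$. Hence
$$\langle v,\nu\rangle=\lambda\langle\nu,x-y\rangle+O(\rho(x)\|\nu\|)\qquad\text{for all }\nu\in N(x).\tag{10}$$
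Also $v\in E^0$. Applying (10) to the vector $\nu$ of Lemma 3.1 therefore gives
$$\langle v,s\rangle=\|s\|^2\big(\lambda+O(\kappa)\big).\tag{11}$$

First transport $0$ from $\zeta$ to $x$. This gives $v\in\Gamma_{\mathcal H_1}(x)$ with $\|v\|\le\|x-\zeta\|(\lambda+O(1))$. By (10), $\langle v,x-y\rangle\ne0$ for $x$ near $\zeta$. Thus $x-y$ is not orthogonal to $E^0$, and the hyperplane step is defined. By (11) and the Cauchy–Schwarz inequality, $\|s\|\le(1+o(1))\|x-\zeta\|$.

Next, for $0\le t\le1$, transport $\nabla\psi(x-ts)$ to $x$. This gives $v_t\in\Gamma_{\mathcal H_1}(x)$ with
$$\nabla\psi(x-ts)=v_t-L(ts)+O(\|s\|).$$
Take the inner product with $s$, use (11), and integrate over $t$:
$$\psi(x)-\psi(x^+)=\|s\|^2\Big(\lambda-\frac12\log\frac1{\|s\|}+O(\kappa)\Big).$$
By (2), $\log(1/\|s\|)\le\lambda$. The bracket is thus at least $\lambda/2-o(\lambda)$, which exceeds $1$ near $\zeta$. ∎

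### 4.4 Convergence of the iterates

**Lemma 4.8.** *Let $\zeta\in\mathcal W$, $K\ge1$ and $0<\varepsilon\le1$. Every finite or infinite sequence of $K$-moderate steps that starts close enough to $\zeta$ satisfies $\|x_i-\zeta\|\le(1+\varepsilon)\|x_0-\zeta\|$ and $\sum_i\|x_{i+1}-x_i\|^2<\infty$.*

*Proof.* Let $R=\|x_0-\zeta\|>0$, and take $\psi$ from Proposition 4.7. If $\|x-\zeta\|=tR$ with $1\le t\le6$, then (4) gives
$$\psi(x)=\tfrac12t^2R^2\log(1/R)+O(R^2).$$
For small $R$, we thus have $\psi>\psi(x_0)$ on the shell $(1+\varepsilon)R\le\|x-\zeta\|\le6R$. A step from the inner ball ends within $6R$ of $\zeta$ and does not increase $\psi$. By induction, the sequence stays in the inner ball. Since $\psi$ is bounded there, the squared steps are summable. ∎

**Proof of Theorem 4.1.** By Lemma 2.2(a), Section 3 and Proposition 4.7, there is $K$ such that all steps of the iteration near $\zeta$ are defined and $K$-moderate. Applied to successive initial segments, Lemma 4.8 shows that the sequence remains in this neighborhood and obeys the stated bound. It also gives $\rho(x_i)\le\|x_{i+1}-x_i\|\to0$, so there is a cluster point $\zeta'\in\mathcal W$. Now apply Lemma 4.8 at $\zeta'$ to tails that start arbitrarily close to $\zeta'$. It follows that $x_i\to\zeta'$. ∎

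**Proof of Corollary 4.2, Theorem A(1) and Theorem C.** Proposition 3.2 provides a cluster point $\zeta\in\mathcal W$. If $\zeta=0$, the norms decrease to $0$. Otherwise Theorem 4.1 applies to a tail of the sequence.

Suppose that the limit of the guarded iteration is a transverse point of rank $r$. Near it, Newton steps are defined and have bounded obliquity. Since $\rho(x_i)\to0$, they are all accepted from some index on. The theorem of [17] recalled in Section 1.1 then gives quadratic convergence. ∎

## 5 Rate of convergence

In this section $E$ is linear, all steps are Newton steps, and $\mathcal W_k=E\cap\mathcal D_{\le k}$. The *length* of a sequence is $\sum_i\|x_{i+1}-x_i\|$.

**Theorem 5.1.** *Suppose that $E$ is transverse at every nonzero point of $\mathcal W$, and that for some $B\ge1$,*
$$\operatorname{dist}(x,\mathcal W_k)\le B\,\sigma_{k+1}(x)\qquad(x\in E,\ 0\le k\le r).\tag{12}$$
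*Then there is $C>1$ such that every sequence has length at most $C\rho(x_0)$, and*
$$\|x_i-x_\infty\|\le C(1-1/C)^i\rho(x_0).$$

*Proof.* Take $K$ and $\varepsilon_*$ from Lemma 2.2(b), with $K\ge1/\varepsilon_*$. Then $\|s\|\le K\rho(x)$ for every $x\in E$. This follows from (1) if $\rho(x)\le\varepsilon_*\|x\|$, and from $\|s\|\le\|x\|$ otherwise.

**Step 1: Distance to a matrix of rank $k$.** Suppose that (1) holds at $x$, and let $w\in E$ have rank $k$, with $1\le k\le r$. Put $\eta=\|x-w\|\ge\rho(x)$. Since $\|\tilde U^\intercal x\|=\|x\tilde V\|=\rho(x)$, both $\tilde U^\intercal w$ and $w\tilde V$ have norm at most $2\eta$. Writing $w=ww^\dagger w$, with $w^\dagger$ the Moore–Penrose inverse, we get $\|\tilde U^\intercal w\tilde V\|\le4\eta^2/\sigma_k(w)$.

Now $\langle s,w\rangle=\langle\nu,w\rangle$, where $\nu\in N(x)$ and $\|\nu\|\le K\|s\|$. Also $\langle s,x\rangle=\|s\|^2$. Therefore
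$$\|x^+-w\|^2=\eta^2-\|s\|^2+2\langle s,w\rangle\le\eta^2-\|s\|^2+\frac{8K\|s\|\eta^2}{\sigma_k(w)}.\tag{13}$$

**Step 2: Induction on the position of a spectral gap.** For $k=r,r-1,\dots,0$, we show that sequences starting in a set $G_k$ have length $O(\rho(x_0))$. Here $G_0=E$, and for $k\ge1$,
$$G_k=\{x\in E:\sigma_{k+1}(x)\le\varepsilon_k\sigma_k(x)\},$$
where $\varepsilon_k\in(0,1]$ is chosen after $\varepsilon_{k+1},\dots,\varepsilon_r$.

Fix $k$. The claim is already known for starting points in $G=\mathcal W\cup G_{k+1}\cup\dots\cup G_r$. Let $x_0\in G_k\setminus G$, and let $m\le\infty$ be the first index with $x_m\in G$. Put
$$s_i=x_i-x_{i+1},\qquad\eta_i=\operatorname{dist}(x_i,\mathcal W_k),\qquad c=\varepsilon_{k+1}\cdots\varepsilon_r/B.$$
By (12) and the definition of $G$,
$$c\eta_i\le\rho(x_i)\le\|s_i\|\le K\eta_i\qquad(i<m).\tag{14}$$

We claim that $\eta_{i+1}\le\beta\eta_i$ for $i<m$, where $\beta=(1-c^2/2)^{1/2}$. For $k=0$, this follows from (14) and $\|x_{i+1}\|^2=\|x_i\|^2-\|s_i\|^2$.

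Let $k\ge1$, and suppose that the claim holds before the index $i<m$. Let $w\in\mathcal W_k$ be nearest to $x_i$. Then
$$\|x_i-x_0\|\le\frac{K\eta_0}{1-\beta},\qquad\|w-x_i\|=\eta_i\le\eta_0\le B\varepsilon_k\sigma_k(x_0).$$
Choose $\varepsilon_k$ small in terms of $B,K,c,\varepsilon_*$. Then $\sigma_k(w)$ and $\sigma_k(x_i)$ are at least $\sigma_k(x_0)/2$, and $\rho(x_i)\le\eta_i\le\varepsilon_*\|x_i\|$. So (13) applies. By (14), its last term is at most
$$16KB\varepsilon_k\|s_i\|\eta_i\le\tfrac12\|s_i\|^2.$$
Thus $\eta_{i+1}^2\le\eta_i^2-\|s_i\|^2/2\le\beta^2\eta_i^2$, which proves the claim.

The length before index $m$ is at most $K\eta_0/(1-\beta)$. If $m$ is finite, the remaining length is $O(\rho(x_m))$, and $\rho(x_m)\le\eta_m\le\eta_0$. Since $\eta_0\le\rho(x_0)/c$, the induction is complete.

**Step 3: The rate.** The case $k=0$ bounds every length by $C\rho(x_0)$. Let $\ell_i$ be the length of the tail starting at $x_i$. Then
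$$\ell_i\le C\rho(x_i)\le C\|s_i\|=C(\ell_i-\ell_{i+1}).$$
Hence $\ell_{i+1}\le(1-1/C)\ell_i$, and $\|x_i-x_\infty\|\le\ell_i$. ∎

## 6 Applications and a counterexample

### 6.1 Univariate approximate GCD

The Sylvester matrices of pairs of polynomials of degrees at most $m$ and $n$ form a linear space of square matrices of order $m+n$. Asking for a common root means taking $r=m+n-1$. By Theorem A(1), `NewtonSLRA` converges from every pair to a pair with zero resultant.

Singular limits cannot be avoided here. Let $\zeta$ be a pair of exact degrees $m,n$ whose GCD is $X^2+1$. A nearby real pair with zero resultant has a nonreal common root, hence two common roots. So $E\cap\mathcal D_r$ has no point near $\zeta$. By Theorem 4.1, all inputs in a neighborhood of $\zeta$ converge to matrices of rank $r-1$, without ever approaching a point covered by [17].

For a GCD of prescribed degree at least two, the matrices used in [17] are rectangular. Proposition 3.2 and Theorem C apply to them. We do not know whether the unguarded sequence always converges.

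### 6.2 Hankel matrices and generic structures

Let $\alpha_1,\dots,\alpha_p$ be distinct points of $\mathbb Z^n$, and likewise $\beta_1,\dots,\beta_q$. Let $E$ be the space of all matrices $(c_{\alpha_i+\beta_j})$, and let $r=q-1$. This includes Hankel, Toeplitz, block Hankel and multilevel Hankel matrices. A matrix $uv^\intercal$ is orthogonal to $E$ exactly when
$$\Big(\sum_iu_iX^{\alpha_i}\Big)\Big(\sum_jv_jX^{\beta_j}\Big)=0,$$
which forces $u=0$ or $v=0$. So $E$ is transverse at every point of $\mathcal W$, and `NewtonSLRA` converges globally by Corollary 4.2.

**Proof of Theorem B.** We verify the hypotheses of Theorem 5.1. The case $k=0$ of (12) is trivial.

For Hankel matrices it remains to prove (12) for $1\le k\le q-1$. Let $H_k(x)$ be the $(p+q-1-k)\times(k+1)$ Hankel matrix built from the same sequence as $x$. We use a theorem of Gruson and Peskine [8] (see also [13]): the ideal of $l\times l$ minors of a Hankel matrix of indeterminates depends only on the underlying sequence, provided both sizes are at least $l$.

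For $l\le k+1$, the $l\times l$ minors of $x$ and of $H_k(x)$ therefore span the same space of forms. The Euclidean norm of the vector of these minors is comparable to $\sigma_1\cdots\sigma_l$. Taking $l=k$ and $l=k+1$, we find that $\sigma_{k+1}(x)$ and $\sigma_{k+1}(H_k(x))$ are within constant factors of each other. In particular they vanish together. The space of matrices $H_k(x)$ is transverse for the target rank $k$, by the preceding discussion. Lemma 2.2(b), applied to that space, gives (12). Reversing the columns gives the Toeplitz case.

For generic structures, fix a linear space $E_1$ of the desired dimension. The map $(g,x)\mapsto gx$ is a submersion on $\mathrm{GL}(\mathcal M)\times(E_1\setminus\{0\})$. By parametric transversality, almost every $E=gE_1$ meets each of $\mathcal D_1,\dots,\mathcal D_r$ transversally. A matrix $\nu$ with $\nu^\intercal\zeta=0$ and $\zeta\nu^\intercal=0$ is normal to $\mathcal D_{\operatorname{rank}\zeta}$ at $\zeta$. So for each target rank $1\le k\le r$, the space $E$ is transverse at every nonzero point of $\mathcal W_k$. Lemma 2.2(b) again gives (12). ∎

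### 6.3 A structure on which the iteration does not converge

We prove Theorem A(2). One coordinate will follow the classical attracting cycle $0\leftrightarrow1$ of Newton's method for
$$P(\xi)=\xi^3-2\xi+2,$$
at a scale that shrinks slowly. Each step will also turn a complex coordinate through a small angle, and these angles will not be summable.

**Step 1: The space $E$.** For $(a,z,t,w)\in\mathbb R^3\times\mathbb C$, consider the following eleven forms in twelve real unknowns $X_0,\dots,X_8,Y_1,Y_2,Y_3$:
$$aX_k-tX_{k-1}\ \ (1\le k\le8),\qquad aY_1-zX_0,\qquad aY_2-zY_1,\qquad aY_3-zY_2+2zX_4-2tX_5.$$
Append the real and imaginary parts of $w(Y_3+\mathrm i\epsilon X_8)$, where $\epsilon\in[0,1]$ will be fixed later. The coefficient matrices form a linear space $E$ of $13\times12$ matrices, with squared norm
$$11a^2+7z^2+12t^2+(1+\epsilon^2)|w|^2.$$
We take $r=11$. Multiplying $w$ by a unit complex number rotates the last two rows, so it commutes with the iteration.

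Write a $13\times12$ matrix as $\begin{pmatrix}b&A\\c&A'\end{pmatrix}$, with $A$ of order $11$. Where $A$ is invertible, $\mathcal D_{11}$ is the zero set of the submersion $F=c-A'A^{-1}b$, with values in $\mathbb R^2=\mathbb C$. Solving the first eleven equations with $X_0=1$ gives, on $E$,
$$F=w\,(t/a)^6\big(P(\xi)+\mathrm i\epsilon t^2/a^2\big),\qquad\xi=az/t^2.$$

The Newton map $\mathcal N(\xi)=\xi-P/P'$ exchanges $0$ and $1$, with $\mathcal N'(0)=0$ and $\mathcal N'(1)=6$. For small $\eta>0$, it maps $I=[-7\eta,7\eta]\cup[1-\eta,1+\eta]$ into the interior of $I$. On $I$, the functions $P$, $|P'|$ and $Q=6-2\xi P'/P$ are positive. We work in the region
$$\tfrac12\le a\le2,\qquad\tfrac12\le|w|\le2,\qquad0<t\le\bar t,\qquad\xi\in I.\tag{15}$$
In Steps 2 and 3, the constants in $O(\cdot)$ are independent of $\epsilon$.

**Step 2: The equations of a step.** By symmetry, we may suppose that $w>0$ at the current point $x$. Use the coordinates $w=u+\mathrm iv$. The condition $x+\Delta\in T_y\mathcal D_{11}$ on $\Delta\in E$ reads
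$$\omega(\Delta)=-1,\qquad\text{where }\ \omega(\Delta)=\frac{DF(y)\Delta}{DF(y)(x-y)}.$$
Subtracting $F$ from the block $c$ produces a matrix of rank $11$. So $\|x-y\|\le|F|=O(t^6)$, and the denominator equals $F+O(|F|^2)$.

Let $x_*$ have coordinates $(a,0,0,w)$, so that $x$ and $y$ are within $O(t)$ of $x_*$. Let $n_*$ be the normal vector to $\mathcal D_{11}$ at $x_*$ with $DF(x_*)n_*=1$. It has two nonzero entries, both in the first column: $-aw/(a^2+w^2)$ in row $11$, and $a^2/(a^2+w^2)$ in row $12$.

The vector $x-y$ is normal at $y$, and $F/|F|=1+O(t^2)$. Hence $x-y=|F|(n_*+O(t))$, and
$$DF(y)=DF(x)-|F|\,D^2F(x_*)(n_*,\cdot)+O(t|F|).$$
The map $F$ is linear in the first column, and on $E$ the last column of $A'A^{-1}$ is $w/a$. It follows that, as forms on $E$,
$$\omega=d\log F-\frac{aw}{a^2+w^2}\,d(w/a)+O(t).$$

Put $h=t^2P/(aP')$ and $\gamma=a^2/(w(a^2+w^2))$. Differentiating $F$ gives
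$$\alpha_1:=h\operatorname{Re}\omega=dz+\frac{Qh}t\,dt+O(t^2),\qquad\alpha_2:=\operatorname{Im}\omega=\gamma\,dv-\frac{\epsilon P'}{aP^2}\,dz+O(t).$$
The increment $\Delta=x^+-x$ is the shortest solution of $\alpha_1(\Delta)=-h$, $\alpha_2(\Delta)=0$.

**Step 3: The increment.** We have $\langle\Delta,\cdot\rangle=\mu_1\alpha_1+\mu_2\alpha_2$ for some real $\mu_1,\mu_2$. The two forms are bounded and uniformly independent, so $\Delta,\mu_1,\mu_2$ are $O(t^2)$. The two constraints then give
$$\Delta z=-h+O(t^3),\qquad\Delta v=-\frac{\epsilon t^2}{\gamma a^2P}+O(t^3).\tag{16}$$
Comparing the coefficients of $dv$ and $dz$ gives
$$\mu_2=O(\epsilon t^2+t^3),\qquad\mu_1=-7h+O(\epsilon t^2+t^3).$$
The remaining coefficients give
$$12\,\Delta t=-\frac{7Qh^2}t+O(\epsilon t^3+t^4),\qquad\Delta a=O(t^3),\qquad\Delta u=O(t^3).\tag{17}$$

**Step 4: The cluster points.** The quantity $Qh^2/t$ lies between two positive multiples of $t^3$. Fix $\epsilon>0$ small, and then $\bar t$ much smaller. By (16) and (17), each step from the region (15) has the following effects:

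- $t$ decreases by an amount comparable to $t^3$;
- $a$ and $|w|$ change by $O(t^3)=O(|\Delta t|)$;
- $\xi$ becomes $\mathcal N(\xi)+O(t)$, which lies in $I$;
- the argument of $w$ decreases by an amount comparable to $t^2$.

Start with $a$ and $|w|$ near $1$, with $0<t<\bar t$, and with $\xi$ in the interior of $I$. These conditions define an open subset of $E$. The total variations of $a$ and $|w|$ are $O(\bar t)$, so the sequence stays in (15), and $a_i$ and $|w_i|$ have positive limits.

The increments of $t_i^{-2}$ lie between two positive constants. Thus $t_i^2\asymp1/i$, and $z_i\to0$. The angular increments of $w_i$ have constant sign, tend to zero, and have infinite sum. The cluster points therefore form the whole circle
$$a=\lim a_i,\qquad z=t=0,\qquad|w|=\lim|w_i|.$$

**Step 5: Other formats.** To reach any $r>11$, append a diagonal block $aI_{r-11}$. In the computation above, this changes only the coefficient of $a^2$ in the norm. Appending zero rows and columns does not change the iteration. We obtain all formats with $p-r\ge2$ and $q-r\ge1$. Since $p\ge q$, this proves Theorem A(2). ∎

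**Remark 6.1.** Take $\epsilon=0$, restrict $w$ to be real, and delete the last row. This gives a linear structure with $p=q=12$ and $r=11$. The same computation, with $\alpha_2$ and $\mu_2$ omitted, yields
$$\|x_i-x_\infty\|\asymp t_i\asymp i^{-1/2},\qquad\sum_i|z_{i+1}-z_i|=\infty.$$
Moreover $\|x_0-x_\infty\|\ge t_0$. On the other hand $\operatorname{dist}(x_0,\mathcal W)=O(t_0^2)$, as one sees by changing $z$ until $\xi$ is the real root of $P$. So neither finite length, nor a linear rate, nor a constant approximation factor can be added to Theorem A(1).

## References

1. J. A. Cadzow. Signal enhancement: a composite property mapping algorithm. *IEEE Trans. Acoust. Speech Signal Process.* 36, 1988.
2. S. Chen, Y. He and W. Huang. Retractions by alternating projections. arXiv:2605.17384.
3. E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
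4. R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156, 2011. arXiv:0911.4373.
5. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
6. J. Gillard and K. Usevich. Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review. arXiv:2206.05103.
7. A. Griewank and M. R. Osborne. Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal.* 20, 1983.
8. L. Gruson and C. Peskine. Courbes de l'espace projectif: variétés de sécantes. In *Enumerative Geometry and Classical Algebraic Geometry*, Progr. Math. 24, 1982.
9. S. Hosseini, D. R. Luke and A. Uschmajew. Tangent and normal cones for low-rank matrices. In *Nonsmooth Optimization and Its Applications*, Birkhäuser, 2019.
10. H. Knirsch, M. Petz and G. Plonka. Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm. arXiv:2004.11099.
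11. L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
12. J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.
13. A. Conca. Straightening law and powers of determinantal ideals of Hankel matrices. *Adv. Math.* 138, 1998.
14. D. Noll. Alternating projections with applications to Gerchberg–Saxton error reduction. arXiv:2104.02161.
15. A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27, 1994.
16. B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.
17. É. Schost and P.-J. Spaenlehauer. A quadratically convergent algorithm for structured low-rank approximation. *Found. Comput. Math.* 16, 2016. arXiv:1312.7279.
18. N. Xiao, S. Wang, T. Tang and K.-C. Toh. A quadratically convergent alternating projection method for nonconvex sets. arXiv:2511.22916.
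19. D. Zheng and S. Chen. A regularized Newton-type method for manifold–affine intersection problems under intrinsic transversality. arXiv:2606.31738.
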